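# From Linear to Accelerated: The Optimal Exponent 4/5 on Quasi-Convex Polyak–Łojasiewicz Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aich, Aich and Wade study gradient descent on a region that is both locally quasi-convex and locally Polyak–Łojasiewicz (PL). Their rate is governed by the condition number $\kappa=L/\mu$ and makes no use of quasi-convexity. We ask how much a first-order method can gain by using it. We show that the dimension-free complexity of reducing the loss by a constant factor on such a region is $\kappa^{4/5}$, up to logarithmic factors. The main result is a lower bound of order $\kappa^{4/5}/\log^5\kappa$, valid for randomized methods. It comes from a smooth quasi-convex PL loss whose difficult levels form a discrete Cantor set of dimension $4/5$. To show that this exponent is exact, we also analyze a randomized method that stays inside the region and reaches relative accuracy $\varepsilon$ with $O(\kappa^{4/5}\log^2\kappa\,\log(1/\varepsilon))$ expected queries.

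## 1 Introduction

Aich et al. (2025b) analyze training near initialization through two objects. On a Locally Quasi-Convex Region (LQCR), the negative gradient points toward every point of lower loss. On a Locally Polyak–Łojasiewicz Region (LPLR), the squared gradient norm controls the loss. They obtain the second property from a well-conditioned Neural Tangent Kernel (NTK). If the iterates stay in the region, gradient descent then halves the loss every $O(\kappa)$ steps. They stress that the LQCR only localizes their argument: its geometric conditions never enter the rate.

**The question.** Could those conditions improve the rate? More precisely, what is the best dependence on $\kappa$ that any first-order method can achieve on a region with both properties?

**The answer, and its limits.** Quasi-convexity gives a polynomial gain, but a smaller one than convexity gives.

| Geometry, besides smoothness and PL | Queries per constant-factor decrease |
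|---|---|
| None | $\kappa$ (Polyak, 1963; Yue et al., 2023) |
| Quasi-convex | $\kappa^{4/5}$, up to logarithms (Theorems 5.4 and 5.8) |
| Convex | $\kappa^{1/2}$ (Nemirovski and Yudin, 1983; Necoara et al., 2019) |

This is a worst-case statement about the two regional conditions. We do not claim that the hard losses arise from neural networks.

**Contributions.**

1. **A lower bound with exponent $4/5$.** We construct globally smooth, quasi-convex, PL losses that require $\Omega(\kappa^{4/5}/\log^5\kappa)$ queries (Theorem 5.4). The best published lower bound we know for this class is $\Omega(\sqrt\kappa)$, inherited from convex functions.
2. **Exactness of the exponent.** We complement the lower bound with a matching method (Theorem 5.8). Containment in the region is proved, given that its radius is a sufficiently large constant multiple of $\sqrt{\mathcal L(\theta_0)/\mu}$.

**Paper organization.** Section 2 reviews earlier work and Section 3 sets notation. Section 4 turns the regional conditions into an oracle problem. Section 5 contains the results and proofs, and Section 6 concludes.

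## 2 Related Work

### 2.1 Complexity under the PL condition

Gradient descent needs $O(\kappa\log(1/\varepsilon))$ steps on smooth PL functions (Polyak, 1963; Karimi et al., 2016). Yue et al. (2023) prove that this is optimal for deterministic and for zero-respecting methods. Masiha et al. (2026) treat other PL exponents. With convexity added, restarted acceleration needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps (Necoara et al., 2019). These results place our problem between $\sqrt\kappa$ and $\kappa$.

### 2.2 Relaxations of convexity

Normalized gradient descent minimizes smooth quasi-convex functions to accuracy $\delta$ in $O(LD^2/\delta)$ steps, where $D$ is the distance to a minimizer (Nesterov, 1984; Hazan et al., 2015). Under PL, this is again $O(\kappa)$ per halving.

Hinder et al. (2020) accelerate quasar-convex functions, and Hermant (2026) studies momentum for PL functions under a gradient aiming condition. Both bounds depend on an additional parameter measuring how well gradients point toward a minimizer. We assume no such parameter.

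### 2.3 Borrowed techniques

The lower bound uses the shifted maximum of Nemirovski and Yudin (1983), smoothed as in Nesterov (2005) and Guzmán and Nemirovski (2015). Hiding coordinates by a random rotation follows Woodworth and Srebro (2017) and Carmon et al. (2020). What we add is the multiscale family of convex sublevel sets in Section 5.1.

The upper bound combines normalized gradient steps, the half-space projections of Haugazeau (1968), and a bisection line search of the kind used by Hinder et al. (2020).

## 3 Notation

Norms are Euclidean unless marked otherwise, and $\mathbb B(x,r)$ is a closed ball. The positive part $z_+$ is taken coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is quasi-convex if its sublevel sets are convex. Some functions below are only $C^{1,1}$. A bound on their second derivatives at a point means a bound on the local Lipschitz constant of their first derivatives there.

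## 4 From Local Geometry to an Oracle Problem

**Definition 4.1 (LQCR; Aich et al., 2025a,b).** A region $\mathcal R\subset\mathbb R^p$ is an $(\alpha,\gamma)$-LQCR for $\mathcal L$ if, for all $\theta,\phi\in\mathcal R$:

1. $\mathcal L(\phi)\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\phi-\theta\rangle-\frac\alpha2\|\phi-\theta\|^2$.
2. If $\mathcal L(\phi)<\mathcal L(\theta)$, then $\langle-\nabla\mathcal L(\theta),\phi-\theta\rangle\ge\gamma\|\phi-\theta\|\,\|\nabla\mathcal L(\theta)\|$.

**Remark 4.2 (The meaningful value of $\gamma$).** On a ball in dimension $p\ge2$, taking $\gamma>0$ forces $\mathcal L$ to be constant. Indeed, suppose $\nabla\mathcal L(\theta)\ne0$ at an interior point. Choose a unit vector $e$ with $0<\langle-\nabla\mathcal L(\theta),e\rangle<\gamma\|\nabla\mathcal L(\theta)\|$. Then $\phi=\theta+te$ violates condition 2 for small $t>0$.

We therefore take $\gamma=0$. Condition 2 becomes the usual first-order form of quasi-convexity. Condition 1 holds with $\alpha=L$ for every $L$-smooth loss.

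**Assumption 4.3 (Quasi-convex PL region).** On $\mathcal R=\mathbb B(\theta_0,r)$, the loss is nonnegative and $L$-smooth, satisfies condition 2 with $\gamma=0$, and obeys
$$\|\nabla\mathcal L(\theta)\|^2\ge2\mu\,\mathcal L(\theta).$$
Moreover, $\kappa=L/\mu\ge4$ and $r\ge88\sqrt{\mathcal L(\theta_0)/\mu}$.

For the squared loss, the NTK argument of Aich et al. (2025b) gives this form of the PL inequality with $\mu=\lambda_0-L_\Theta r$.

A *first-order method* knows $\theta_0,r,L,\mu$. It queries points of $\mathcal R$ adaptively, possibly at random, and receives the loss and its gradient. Its output counts as a query.

## 5 Main Theoretical Results

We first construct the hard loss and prove the lower bound. We then give the matching method.

### 5.1 A loss built on a Cantor set

We define the loss through convex sets that shrink as a time parameter $s$ increases. Coordinate $i$ has a deadline: it must be positive by time $i+3$.

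The following picture motivates the definitions. At a point with $x_i=0$, smoothness allows only a gradient of size about $\sqrt b$ when the deadline is $b$ time units away. Every face of the set must then move at speed at least $b^{-1/2}$, including faces that involve other coordinates. Moving all faces that fast everywhere would violate PL. We therefore use *walls* to enforce the deadlines, and *couplers* to speed up the walls only at points that are about to miss one.

**Cells.** Fix a large integer $n$, and put $N=32^n$ and $\Lambda=10n$. Let $\mathcal C$ be the set of integers in $[0,N)$ whose base-32 digits are all less than 16. Then $|\mathcal C|=N^{4/5}$ and $\max\mathcal C+3\le N/2$. Our variable is $x\in\mathbb R^{\mathcal C}$.

A *cell of length* $b\in\{1,32,\dots,N\}$ is a nonempty set $J=\mathcal C\cap[t_J,t_J+b)$, where $t_J$ is a multiple of $b$. It has $b^{4/5}$ elements. For $\ell\ge b$,
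$$\text{an interval of length $\ell$ contains $t_J$ for $O\big((\ell/b)^{4/5}\big)$ cells $J$ of length $b$.}\tag{1}$$
To see this, cover the interval by two grid intervals whose length is the least power of 32 that is at least $\ell$.

**Three auxiliary functions.** Let $\varphi(t)=\int_0^t\min(1,v_+)\,dv$. Let $\chi$ be smooth, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$, with $\chi'>0$ on $(-1,1)$. Define the smoothed maximum
$$M_\beta(y)=\max_\lambda\Big\{\langle\lambda,y\rangle+\tfrac\beta2\big(1-\|\lambda\|^2\big)\Big\},$$
where $\lambda$ ranges over the probability simplex.

The function $M_\beta$ is convex, is nondecreasing in $\beta$ and in each $y_i$, and lies between $\max y$ and $\max y+\beta/2$. Its gradient is the projection of $y/\beta$ onto the simplex. Hence it is $1/\beta$-smooth, and
$$y_i\le\max y-\beta\quad\Longrightarrow\quad\partial_iM_\beta(y)=0.\tag{2}$$

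**Couplers.** For a cell $J$ of length $b$, let $\operatorname{rk}(i)\in\{1,\dots,b^{4/5}\}$ be the rank of $i$ in $J$. Put
$$y_i=3-b^{-9/10}x_i-b^{-4/5}\operatorname{rk}(i)\qquad(i\in J),$$
$$q_J^\sharp=\varphi\big(M_{b^{-4/5}/2}(y)\big),\qquad q_J^\flat=\varphi\big(M_1(y)\big).$$
With $\tau=(s-t_J)/b$, define
$$g_J(x,s)=\sqrt b\,\Big[\big(\chi(\tau/3)-\chi(\tau-5)\big)\,q_J^\sharp+\chi(\tau-5)\,q_J^\flat\Big].$$
Both coefficients are nonnegative, and $q_J^\flat\ge q_J^\sharp$. So $g_J$ is nonnegative, convex in $x$, nonincreasing in each $x_i$, and nondecreasing in $s$.

If $x_i\le b^{9/10}$ for some $i\in J$, then $q_J^\sharp\ge\varphi(1)=1/2$. Therefore
$$\min_{i\in J}x_i\le b^{9/10}\ \text{ and }\ |s-t_J|\le2b\quad\Longrightarrow\quad\partial_sg_J\gtrsim b^{-1/2}.\tag{3}$$
Call the coupler *live* at $(x,s)$ if $s\ge t_J-3b$ and $\min_{i\in J}x_i\le4b^{9/10}$. A coupler that is not live vanishes near $(x,s)$.

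**Walls.** For a cell $I$ of length $a$, let $\Gamma_I$ be the sum of $g_J$ over all cells $J$ of length at most $a$ with $|t_J-t_I|\le100a$. The cell $I$ has two *inner walls*, one for each sign:
$$u(x,s)=\frac{d(x)+c_0\Gamma_I(x,s)}{\rho(s)},\qquad d(x)=\big\|(\pm a^{3/5}\mathbf 1-x_I)_+\big\|,$$
$$\rho(s)=\frac{a^{3/5}}{12}\big(1+e^{\nu}+e^{\Lambda\nu}\big),\qquad\nu=\frac{t_I\pm3a-s}{a}.$$
The absolute constant $c_0>0$ is fixed in Lemma 5.1. There is also one *outer wall* $u=d/\rho$, with $d(x)=\|(-\mathbf 1-x)_+\|$ and $\rho(s)=3N-s$.

For every wall, $\|\nabla d\|=1$ and $\|\nabla^2d\|\le1/d$ wherever $d>0$. A wall is *active* if $u\ge1$.

**The loss.** Let $\psi(u)=(u-1)_+^\Lambda$, and define
$$\Phi(x,s)=\sum_{\text{walls}}\psi(u),\qquad S(x)=\max\{s\le2N:\Phi(x,s)\le1\},\qquad f(x)=\frac{(N-S(x))_+^2}{2N}.$$
The function $\Phi$ is continuous, convex in $x$ and nondecreasing in $s$. For fixed $x$, it vanishes when $s$ is sufficiently negative. Thus $S$ is well defined, and $\{S\ge s\}=\{\Phi(\cdot,s)\le1\}$ is convex for $s\le 2N$. It follows that $f$ is quasi-convex. It vanishes when all coordinates are large.

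**Lemma 5.1 (Feasible points).** If $c_0$ is small enough, the following hold whenever $s\le2N$ and $\Phi(x,s)\le1$. Here $I$ is any cell, and $a$ is its length.

- **(a)** If $s\ge t_I-3a$, then $x_i\ge-\frac32a^{3/5}$ on $I$. If $s\ge t_I+3a$, then $x_i\ge\frac12a^{3/5}$ on $I$.
- **(b)** A live coupler of length $b$ has $|s-t_J|\lesssim b^{3/2}$. Also, $c_0\Gamma_I\le a^{3/5}/24$.
- **(c)** An active inner wall of $I$ satisfies
$$d\ge\rho/2,\qquad\rho\lesssim a,\qquad\min_{i\in I}x_i<a^{3/5},\qquad t_I\pm3a-a<s<t_I+96a.$$
In particular, $O(\Lambda)$ walls are active.

*Proof.* (a) Every wall has $u\le2$, so $d\le2\rho$. If $\nu\le0$, then $\rho\le a^{3/5}/4$, and hence $d\le a^{3/5}/2$. Apply this to both walls of $I$.

(b) Let $J$ be live, and let $a'$ be the least power of 32 with $(a')^{3/5}>8b^{9/10}$. Then $b\le a'\lesssim b^{3/2}$. If $a'\le N$, apply (a) to the cell of length $a'$ containing $J$. This gives $s<t_J+3a'$. If $a'>N$, the same inequality follows from $s\le2N$.

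By (a), $x_i\ge-\frac32b^{3/5}$ on $J$, so $g_J\le5\sqrt b$. Counting the live terms of $\Gamma_I$ by (1) gives
$$\Gamma_I\lesssim\sum_{b\le a}\sqrt b\,\Big(\frac{\min(b^{3/2},a)}{b}\Big)^{4/5}=\sum_{b\le a}\min\big(b^{9/10},\,a^{4/5}b^{-3/10}\big)\lesssim a^{3/5}.\tag{4}$$
The last sum consists of two geometric series meeting at $b=a^{2/3}$. The constants do not depend on $c_0$, so we can now fix $c_0$ as required.

(c) By (b), $c_0\Gamma_I\le\rho/2$. An active wall therefore has $d\ge\rho/2>0$, so $x_i<a^{3/5}$ for some $i\in I$. Part (a) for the parent cell, of length $32a$, gives $s<t_I+96a$. If $a=N$, this is automatic.

Suppose $\nu\ge1$. Then $s\ge-3N-N\nu$, and the outer wall gives
$$d\le2N+2(3N-s)\le16N\nu.$$
But $\rho/2\ge e^{\Lambda\nu}/24\ge N^2\nu/24$, which is larger. Thus $\nu<1$, which is the stated lower bound on $s$.

In particular, $s>t_I-4a$. Part (a) for the parent gives $x_i\ge-12a^{3/5}$ on $I$, so $d\le13a$. If $a=N$, the outer wall gives $d\lesssim N$ instead. In both cases $\rho\le2d\lesssim a$. Finally, the bounds on $s$ allow $O(1)$ active walls of each length. ∎

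### 5.2 Smoothness and the PL inequality

The next lemma shows that the couplers do their job. At each boundary point, a single scale $B$ controls the derivatives of all active walls.

**Lemma 5.2 (Regularity).** The function $S$ is continuous. On $\{S<2N\}$ it is locally $C^{1,1}$, with
$$\Lambda^{-3/2}\lesssim\|\nabla S\|\lesssim\sqrt N,\qquad(3N-S)\,\|\nabla^2S\|\lesssim\Lambda^2N.\tag{5}$$
Consequently, $f$ is $O(\Lambda^2)$-smooth and $\|\nabla f\|^2\gtrsim f/(\Lambda^3N)$ on all of $\mathbb R^{\mathcal C}$.

*Proof.* Fix $(x,s)$ with $s\le2N$ and $\Phi(x,s)=1$. We show that $\partial_s\Phi>0$ and that the local solution of $\Phi=1$ satisfies (5). Inactive walls contribute nothing near this point.

If no inner wall is active, then $\partial_s\Phi>0$ and the solution is $s=3N-d(x)/2$, with $d$ from the outer wall. This satisfies (5). So assume that an inner wall is active. Then $s>-4N$.

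**The local scale.** Put
$$B=\min_{i\in\mathcal C}\max\big\{1,\ |s-i|,\ (x_i)_+^{10/9}\big\}.$$
By Lemma 5.1(c), every active inner wall has length $a\gtrsim B$. In particular, $B\lesssim N$. By Lemma 5.1(b), every live coupler has length $b\gtrsim B^{2/3}$. Call a live coupler *young* if $s\le t_J+6b$. Young couplers have $b\gtrsim B$.

**Derivatives of the couplers.** Every coupler has $\|\nabla g_J\|\lesssim b^{-2/5}$. A young one has
$$\|\nabla^2g_J\|\lesssim b^{1/2+4/5-9/5}=b^{-1/2},\qquad\partial_sg_J\lesssim b^{-1/2},$$
$$\|\partial_s\nabla g_J\|\lesssim b^{-7/5},\qquad|\partial_s^2g_J|\lesssim b^{-3/2}.$$
Any other live coupler equals $\sqrt b\,q_J^\flat$ nearby. It is locally independent of $s$ and has $\|\nabla^2g_J\|\lesssim b^{-13/10}$.

Couplers of the same length depend on disjoint sets of coordinates. By (1), $O(b^{2/5})$ of them are live and $O(1)$ are young. Their sum therefore has gradient norm $O(b^{-1/5})$, and its Hessian is block diagonal. Summing geometric series over the lengths gives, for every $I$,
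$$\|\nabla\Gamma_I\|\lesssim1,\qquad\|\nabla^2\Gamma_I\|+\partial_s\Gamma_I\lesssim B^{-1/2},\qquad\|\partial_s\nabla\Gamma_I\|\lesssim B^{-1},\qquad|\partial_s^2\Gamma_I|\lesssim B^{-3/2}.\tag{6}$$

**Derivatives of an active wall.** Treat $B$ as a constant, and set $\xi=x/\sqrt B$ and $\zeta=s/B$. Let $D$ denote differentiation in $(\xi,\zeta)$.

An active wall has $d\gtrsim\rho\gtrsim\sqrt B$. Together with (6), this shows that its numerator has first and second $D$-derivatives of size $O(\sqrt B)$. Its denominator satisfies $B|\rho'|\lesssim\Lambda\rho$ and $B|\rho''|\lesssim\Lambda|\rho'|$. Define
$$\omega=\frac{\sqrt B+B|\rho'|}{\rho}.$$
Since $1\le u\le2$ and $\rho\lesssim N$, these bounds and the quotient rule give
$$N^{-1}\lesssim\omega\lesssim\Lambda,\qquad\|Du\|\lesssim\omega,\qquad\|D^2u\|\lesssim\Lambda\omega.\tag{7}$$
We claim that also
$$\partial_\zeta u=\frac{c_0B\,\partial_s\Gamma_I+uB|\rho'|}{\rho}\gtrsim\omega.\tag{8}$$
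Both terms are nonnegative, so it suffices to show that one of the two terms in the numerator is $\gtrsim\sqrt B$.

- For the outer wall, the $\Gamma_I$ term is absent and $|\rho'|=1$.
- For an inner wall with $a<B$, Lemma 5.1(c) gives $\nu>-99$. Hence $|\rho'|\gtrsim a^{-2/5}\ge B^{-1/2}$.
- For an inner wall with $a\ge B$, let $i$ attain the minimum defining $B$. Let $J$ be the cell containing $i$ whose length $b$ lies in $[B,32B)$. Then $b\le a$, $x_i\le b^{9/10}$, $|s-t_J|\le2b$ and $|t_J-t_I|\le98a$. So $g_J$ occurs in $\Gamma_I$, and (3) gives $\partial_s\Gamma_I\gtrsim B^{-1/2}$.

This proves (8).

**The implicit function.** Let $W=\sum\psi'(u)\,\omega$, summed over active walls. Since $\psi'\ge\psi$ on $[1,2]$ and $\Phi=1$, we have $W\gtrsim1/N$. Treating $u\ge3/2$ and $u<3/2$ separately gives
$$\psi''(u)\le2\Lambda\psi'(u)+4\Lambda^22^{-\Lambda},\qquad\text{where }2^{-\Lambda}=N^{-2}.$$
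By (7) and (8),
$$\partial_\zeta\Phi\gtrsim W,\qquad\|D\Phi\|\lesssim W,\qquad\|D^2\Phi\|\lesssim\Lambda^2W+\Lambda^5N^{-2}\lesssim\Lambda^2W.$$
The solution $\zeta(\xi)$ of $\Phi=1$ has gradient $-\nabla_\xi\Phi/\partial_\zeta\Phi$. Its first derivatives are therefore $O(1)$ and its second derivatives are $O(\Lambda^2)$. In the original variables, the gradient is $O(\sqrt B)$ and the Hessian is still $O(\Lambda^2)$. These give the upper bounds in (5).

**The lower bound on the gradient.** By (6) and Lemma 5.1(c), active walls have $\partial_s\Gamma_I\lesssim1$ and $|\rho'|\lesssim\Lambda$. Thus
$$\partial_s\Phi\lesssim\Lambda\sum\psi'(u)/\rho.$$
All the vectors $\nabla d$ and $\nabla\Gamma_I$ have nonpositive entries, so their inner products are nonnegative. Since $O(\Lambda)$ walls are active,
$$\|\nabla_x\Phi\|\ge\Big(\sum\big(\psi'(u)/\rho\big)^2\Big)^{1/2}\gtrsim\Lambda^{-1/2}\sum\psi'(u)/\rho.$$
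Dividing proves the lower bound in (5).

**Conclusion.** We have shown that $\partial_s\Phi>0$ wherever $\Phi=1$ and $s\le2N$. For $t<2N$, the sets $\{S>t\}=\{\Phi(\cdot,t)<1\}$ and $\{S<t\}=\{\Phi(\cdot,t)>1\}$ are therefore open. So $S$ is continuous, and on $\{S<2N\}$ it is the implicit function above. The claims about $f$ follow from (5) and $\nabla f=-(N-S)_+\nabla S/N$. ∎

### 5.3 The lower bound

A query can expose only logarithmically many new coordinates.

**Lemma 5.3 (Information in one query).** Let $\emptyset\ne U\subset\mathcal C$, and let $\bar x$ vanish on $U$. There is a set $V(\bar x,U)\subset U$ of size at most $9(n+1)$ such that, whenever $\|x-\bar x\|_\infty<N^{-2}$,
$$\partial_if(x)=0\quad\text{for all }i\in U\setminus V,\qquad\text{and}\qquad f(x)>f(0)/100.$$

*Proof.* Let $V$ consist of the elements $\min(J\cap U)$, where $J$ ranges over the cells that meet $U$ and satisfy $|S(\bar x)-t_J|\le4b$. There are at most nine such cells of each length $b$.

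Put $s=S(x)$. Lemma 5.1(a) for cells of length 1 gives $s<i+3\le N/2$ for every $i\in U$. Hence $f(x)>N/8$. At the origin the outer wall is inactive, so an inner wall is active at $(0,S(0))$. This gives $S(0)>-4N$ and $f(0)<25N/2$, which proves the second claim.

By (5), $|s-S(\bar x)|\le1$ for large $n$. Fix $i\in U\setminus V$. We check that no term of $\Phi$ has a nonzero derivative in $x_i$.

For the outer wall and the minus walls, $\partial_id=0$ because $x_i>-1$. An active plus wall with $i\in I$ would satisfy
$$t_I+2a<s<i+3\le t_I+a+2.$$
This forces $a=1$ and $|S(\bar x)-i|\le4$, so $i\in V$, a contradiction.

Now let $J$ be a cell of length $b$ containing $i$. We have $s<t_J+3b$, so $q_J^\flat$ has coefficient zero. If $s\le t_J-3b$, then $g_J(\cdot,s)\equiv0$. Otherwise $j=\min(J\cap U)$ belongs to $V$, and so $j<i$. Then
$$y_j-y_i\ge b^{-4/5}-2N^{-2}\ge b^{-4/5}/2,$$
and (2) gives $\partial_iq_J^\sharp=0$. ∎

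**Theorem 5.4 (Lower bound).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $r<\infty$. For all sufficiently large $p$, there is a random loss $\mathcal L$ on $\mathbb R^p$ such that:

1. Every realization is $L$-smooth, quasi-convex and $\mu$-PL on all of $\mathbb R^p$, with minimum zero. The value $\mathcal L(0)$ is positive and depends only on $L$ and $\mu$.
2. For any randomized method making at most $c\,\kappa^{4/5}/\log^5\kappa$ queries in $\mathbb B(0,r)$, with probability at least $0.99$ every query has loss greater than $\mathcal L(0)/100$.

In particular, the bound applies under Assumption 4.3.

*Proof.* By Lemma 5.2, $f$ has condition number at most $C\Lambda^5N$. Take the largest $n$ for which this is at most $\kappa$. Then $N\gtrsim\kappa/\log^5\kappa$.

Let $Q$ be a uniformly random matrix with orthonormal columns $Q_i\in\mathbb R^p$, $i\in\mathcal C$. A fixed multiple of $\theta\mapsto f(Q^\top\theta)$ has the properties in part 1. We omit the multiple, and allow the method at most
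$$\frac{N^{4/5}}{10(n+1)}\gtrsim\frac{\kappa^{4/5}}{\log^5\kappa}$$
queries.

Run the method against a simulated oracle that starts with $U=\mathcal C$. On a query $\theta$, the oracle does the following.

1. It forms $\bar x$ from $Q^\top\theta$ by setting the coordinates in $U$ to zero.
2. It removes $V(\bar x,U)$ from $U$, and forms $\hat x$ in the same way using the new $U$.
3. It returns $f(\hat x)$ and $\sum_{i\notin U}\partial_if(\hat x)\,Q_i$.

The set $U$ never becomes empty. Each query, and the choice of which columns to reveal next, depends only on the method's random seed and the columns already revealed. Conditionally on these, the remaining columns form a uniform orthonormal frame in the orthogonal complement of the revealed ones. So, for $i\in U$ at the time of a query,
$$\mathbb E\langle Q_i,\theta\rangle^2\le r^2/(p-N).$$
By Markov's inequality and a union bound, all these inner products are smaller than $N^{-2}$ in absolute value, except with probability at most $N^6r^2/(p-N)$. This is at most $0.01$ for large $p$.

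On that event, $Q^\top\theta$ and $\hat x$ both lie in the open box of Lemma 5.3. They differ only in coordinates on which $f$ does not depend in that box. Hence every simulated answer is the true answer, and the real and simulated runs agree. By the same lemma, every queried value exceeds $f(0)/100$. ∎

**Remark 5.5 (Unbounded queries).** For deterministic methods, no bound on the queries is needed. Choose each column when it is revealed, orthogonal to the earlier columns and to all queries so far. Choose the remaining columns in the same way at the end.

**Remark 5.6 (Where $4/5$ comes from).** Suppose the Cantor set had dimension $\vartheta$. PL lets $a^\vartheta$ coordinates reach height $a^{1-\vartheta/2}$ in time $a$. A smooth coupler that hides $b^\vartheta$ coordinates switches off only at height $b^{(1+\vartheta)/2}$, so it stays live until the age $a$ at which these heights agree. By then the couplers of length $b$ have accumulated a total of $(a/b)^\vartheta\sqrt b$. This fits under the common height exactly when $\vartheta\le4/5$. Estimate (4) is the borderline case.

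### 5.4 A matching method

The method chooses a distant point $o$ whose distance to the sublevel sets grows slowly. It then tries to lower the loss at several scales. Each failure certifies an increase in a lower bound on that distance, so failures are rare. In this subsection, $f$, $N$ and $\Lambda$ are defined afresh.

**Lemma 5.7 (Descent by $N$).** Let $N$ be a power of 4. On $\mathcal B=\mathbb B(x_0,11N)$, let $f$ be 1-smooth and satisfy condition 2 of Definition 4.1 with $\gamma=0$. Suppose $\|\nabla f\|\ge1$ at every point of $\mathcal B$ where $f\ge f(x_0)-2N$.

Then a randomized procedure $\mathrm{Descend}(x_0,N)$ finds a value at most $f(x_0)-N$ with $O(N^{4/5}\Lambda^2)$ expected queries, where $\Lambda=\log_2(32N)$. All its queries lie in $\mathbb B(x_0,10N)$.

*Proof.* The procedure halts as soon as it sees a value at most $f(x_0)-N$. Until then, a unit step along $-\nabla f$ lowers $f$ by at least $1/2$. So at most $2N$ such steps reach a point $x^*$ with
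$$f(x^*)\le f(x_0)-N,\qquad\|x^*-x_0\|\le2N.$$
For $N$ below a large constant $N_0$, this is the whole procedure. For larger $N$, we use $x^*$ only in the analysis and argue by induction.

Let $T=\lceil K^2\Lambda^2N^{4/5}\rceil$, where the constant $K\ge1$ is fixed at the end and $N_0$ depends on $K$. Let $b$ be the power of 4 in $[N^{2/3},4N^{2/3})$. We describe one *round*. If it requests a point outside $\mathbb B(x_0,10N)$, it is abandoned and an independent round starts from $x_0$. The *record* is the best point queried in the round.

**Choosing the distant point.** Starting at $z_0=x_0$, take $T$ steps
$$z_{j+1}=z_j-\frac{2N}{\sqrt T}\,w_j,\qquad w_j=\frac{\nabla f(z_j)}{\|\nabla f(z_j)\|}.$$
Quasi-convexity gives $\delta_j:=\langle w_j,z_j-x^*\rangle\ge0$. Expanding $\|z_{j+1}-x^*\|^2$ and summing yields $\|z_j-x^*\|^2\le8N^2$ and $\sum_{j<T}\delta_j\le2N\sqrt T$.

Choose $j<T$ uniformly, and put $H=N\sqrt T$ and $o=z_j+Hw_j$. Define $\sigma$ by
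$$\sigma N^2=\|x^*-o\|^2-H^2=\|x^*-z_j\|^2+2H\delta_j.$$
Then $\sigma\ge0$ and $\mathbb E\sigma\le12$.

**An outer half-space.** Maintain a point $v$, initially $z_j$, and write
$$\ell=\|v-o\|,\qquad P(v)=\{x:\langle o-v,x-v\rangle\le0\}.$$
To *update at a queried point $y$*, replace $v$ by the projection $v'$ of $o$ onto
$$P(v)\cap\{x:\langle\nabla f(y),x-y\rangle\le0\}.$$
The half-space $P(v')$ contains this intersection. By induction, $P(v)$ contains every point of $\mathcal B$ whose value is below that of the record, including $x^*$.

Every $x\in P(v)$ satisfies $\|x-v\|^2\le\|x-o\|^2-\ell^2$. Apply this to $v'$ and to $x^*$. It shows that $\ell$ is nondecreasing and that, throughout the round,
$$\sum\|v'-v\|^2\le\sigma N^2,\qquad0\le\ell-H\le\frac{\sigma N}{2\sqrt T},\qquad\|v-x^*\|^2\le\sigma N^2.\tag{9}$$

**An attempt at scale $a$.** Let $a\in[b,N]$ be a power of 4. Start with $x$ equal to the record, and let $t=f(x)$. The attempt *succeeds* and stops as soon as it sees a value at most $t-a$.

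It runs at most $\Lambda$ stages, with $E=16N,8N,\dots,\sqrt a$. At the start of a stage, let $\ell_0$ be the current value of $\ell$, and set
$$q(x)=\frac a{E^2}\big(\|x-o\|-\ell_0\big)_+^2,\qquad\Psi=f+q.$$
The function $q$ is convex and $\Psi$ is 3-smooth. The stage repeats the following steps.

1. Find $y\in[x,v]$ with $\Psi(y)\le\Psi(x)$ and $\langle\nabla\Psi(y),v-y\rangle\ge-a/8$.
2. If $\|\nabla f(y)\|\ge G:=\sqrt{2(\Lambda+1)a}$, query $y-G\nabla f(y)/\|\nabla f(y)\|$.
3. Update $v$ at $y$.
4. If $\|y-o\|\le\ell+E/2$, set $x=y$ and end the stage. Otherwise take the *gradient step* $x=y-\nabla\Psi(y)/3$ and query $x$.

The attempt *fails* if it completes all stages.

Step 1 costs $O(\Lambda)$ queries. Put $h(\tau)=\Psi(x+\tau(v-x))$. If $h(1)\le h(0)$, take $y=v$. Otherwise bisect, keeping $\tau_1<\tau_2$ with $h(\tau_1)\le h(0)<h(\tau_2)$, until $3\|v-x\|^2(\tau_2-\tau_1)\le a/8$. Since $h'$ is positive somewhere in $(\tau_1,\tau_2)$, we get $h'(\tau_1)\ge-a/8$. The point at $\tau_1$ is then a valid $y$.

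Each stage starts with $\|x-o\|\le\ell_0+E$. For the first stage this holds because $\|x-z_j\|\le15N$, and for the others it follows from step 4. So $q(x)\le a$ at the start of each stage, and all the points $x,y$ satisfy $f\le\Psi\le t+\Lambda a$. In particular, the query in step 2 always succeeds, since it lowers $f$ by at least $G^2/2$.

Each gradient step lowers $\Psi$ by at least $\|\nabla\Psi(y)\|^2/6$, and $\Psi>t-a$ until the attempt stops. A single step has $\|\nabla\Psi(y)\|^2\lesssim\Lambda a$, by step 2 and the inequality $\|\nabla q\|^2\le4q$. Over the gradient steps of one attempt, therefore,
$$\sum\|\nabla\Psi(y)\|^2\lesssim\Lambda^2a.\tag{10}$$

At a gradient step, let $v'$ and $\ell'$ be the updated values. Then $\langle\nabla f(y),y-v'\rangle\ge0$, and convexity gives
$$\langle\nabla q(y),y-v'\rangle\ge q(y)-q(v')\ge\frac a{E^2}\big(\|y-o\|-\ell'\big)^2\ge\frac a4.$$
Adding these to the inequality of step 1 gives $\langle\nabla\Psi(y),v-v'\rangle\ge a/8$. Hence
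$$\|\nabla\Psi(y)\|\,\|v-v'\|\ge a/8.\tag{11}$$

**The recursion.** The routine $\mathrm{Drop}(a)$ makes one attempt at scale $a$. If the attempt fails and $a>b$, it calls $\mathrm{Drop}(a/4)$ four times. If the attempt fails and $a=b$, it calls $\mathrm{Descend}(\text{record},b)$, whose hypotheses hold because $11b\le N$. Each completed $\mathrm{Drop}(a)$ lowers the record by at least $a$. After choosing $o$, the round runs $\mathrm{Drop}(N)$.

**Counting failures.** Number the attempts at scale $a$ in order. Their starting values $t_i$ decrease by at least $a$ each time, so there are $m_a\le N/a$ of them.

Suppose attempt $i>3\Lambda$ fails, and let $y$ be its final point. Since $\|\nabla f(y)\|<G$, on $\mathbb B(y,\sqrt a)$ we have
$$f\le t_i+\Lambda a+G\sqrt a+a/2<t_i+3\Lambda a\le t_{i-3\Lambda}.$$
So this ball lies in the half-space $P(v)$ held at the start of attempt $i-3\Lambda$. At that time, $\ell\le\|y-o\|-\sqrt a$. At the end of attempt $i$, step 4 gives $\ell\ge\|y-o\|-\sqrt a/2$. Thus $\ell$ grew by at least $\sqrt a/2$ in between.

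These time intervals overlap at most $3\Lambda+1$ times. By (9), the number of failures at scale $a$ is $O\big(\Lambda+\Lambda\sigma N/\sqrt{Ta}\big)$. Each failure causes at most four attempts at the next scale. Since $a\ge N^{2/3}$ and $N\ge N_0$,
$$m_a\lesssim(1+\sigma)N^{4/15}/K\qquad\text{at every scale.}\tag{12}$$

**Counting queries.** By (9), (10), (11) and Cauchy–Schwarz, the number of gradient steps at scale $a$ is $O\big(\Lambda N\sqrt{\sigma m_a/a}\big)$. By (12), their total over all scales is
$$O\big((1+\sigma)\Lambda N^{1+2/15-1/3}\big)=O\big((1+\sigma)\Lambda N^{4/5}\big).$$
Each stage has at most one other iteration, so the same bound covers all iterations.

Let $\mathcal Q(N)$ be the worst-case expected cost of Descend. Including the first $T$ steps, the line searches and the recursive calls, a round has expected cost at most
$$C_1K^2\Lambda^2N^{4/5}+\frac{C_1}{K}\,N^{4/15}\,\mathcal Q(b),\tag{13}$$
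where $C_1$ is absolute.

**Containment.** Suppose $\sigma\le49$, which has probability greater than $1/2$. By (9), $v$ stays in $\mathbb B(x_0,9N)$, and so do all the $z_j$. Line searches only form convex combinations. It therefore suffices to bound the total length of the other moves.

The moves in steps 2 and 4 have total squared length $O(\Lambda^3N)$, by (10) and $m_a\le N/a$. There are $O(\Lambda N^{4/5})$ of them, so their total length is $O(\Lambda^2N^{9/10})$. Recursive calls add at most $10b\,m_b=O(N^{14/15})$. For $N\ge N_0$ the sum is less than $N$, so the round is not abandoned.

It follows that $\mathcal Q(N)$ is at most twice (13). Since $N^{4/15}b^{4/5}\le4N^{4/5}$, taking $K=16C_1$ closes the induction. ∎

**Theorem 5.8 (Matching upper bound, with containment).** Under Assumption 4.3, for every $\varepsilon\in(0,1/2]$, a randomized first-order method finds $\theta$ with $\mathcal L(\theta)\le\varepsilon\,\mathcal L(\theta_0)$ using
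$$O\big(\kappa^{4/5}\log^2\kappa\,\log(1/\varepsilon)\big)$$
queries in expectation. Every query lies in $\mathcal R$.

*Proof.* At the current point $\theta$, let $\Delta=\mathcal L(\theta)>0$ and define
$$f(x)=\frac\kappa\Delta\,\mathcal L\Big(\theta+\frac{\sqrt{\mu\Delta}}{L}\,x\Big).$$
This function is 1-smooth, with $f(0)=\kappa$ and $\|\nabla f\|^2\ge2f/\kappa$. Apply Lemma 5.7 with $N$ the power of 4 in $(\kappa/16,\kappa/4]$. This multiplies the loss by at most $15/16$. It uses the hypotheses only within distance $\frac{11}4\sqrt{\Delta/\mu}$ of $\theta$.

Repeat $O(\log(1/\varepsilon))$ times. The radii sum to at most
$$\frac{11}{4}\cdot\frac{\sqrt{\mathcal L(\theta_0)/\mu}}{1-\sqrt{15/16}}\le88\sqrt{\mathcal L(\theta_0)/\mu},$$
so every call takes place inside $\mathcal R$. ∎

### 5.5 Scope and limitations

**What is matched.** Theorems 5.4 and 5.8 determine the exponent of $\kappa$. They leave a gap of $\log^7\kappa$, and the lower bound is proved only for a fixed relative accuracy. The matching method is randomized, and we do not determine the deterministic exponent.

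**What is assumed.** The complexity is dimension-free, so better bounds may hold for small $p$. We take $\alpha=L$ in Definition 4.1. We do not prove that any network has a quasi-convex region, since NTK conditioning supplies only the PL inequality. The results are worst-case bounds, and we report no experiments.

## 6 Discussion and Conclusion

**What quasi-convexity contributes.** In the analysis of Aich et al. (2025b), the LQCR supplies a region and the PL inequality supplies a rate. For an optimal method, the geometry of the LQCR also enters the rate. It lowers the exponent of the condition number from 1 to $4/5$, and no further.

**Why the gain stops there.** The two proofs meet at the same scales. The method reduces a loss range $N$ to about $N^{4/15}$ subproblems of range $N^{2/3}$. A Cantor set of dimension $4/5$ and length $N$ has that many pieces of length $N^{2/3}$, and this is also the scale that dominates the coupler sum (4).
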